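\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}
\let\phi\varphi

\begin{document}

\title{Bernstein processes with two free times:\\ uniqueness and admissible boundary laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the adjoint control and stopping problems of Cruzeiro, Oliveira and Zambrini, for a continuous potential that is bounded below and grows at most quadratically. For arbitrary continuous boundary costs, the value functions, when finite, are the only continuous viscosity solutions of the associated free-boundary problems. No growth or uniform integrability is required of the solutions. We then join the two problems into one Schr\"odinger problem, on a random interval $[\tau^*,\tau]\subset[-T/2,T/2]$ containing the instant $0$. Two laws with finite second moments can be prescribed at its ends with finite action if and only if each satisfies $\int\log^+(G\nu)\,d\nu<\infty$, where $G$ is the Brownian resolvent kernel. Every optimal process then solves both adjoint problems, for suitable Borel costs. Exactly one of them, in law, minimizes $E[\tau^2+(\tau^*)^2]$, and it is a Bernstein process in a Borel space-time domain bounded by two barriers.

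\vspace{2mm}\noindent
{\bf AMS (2020) Subject Classifications.} Primary 93E20; secondary 60G40; 49L25; 49Q22; 60J45.
\end{abstract}

\section{Introduction}

In 1931--32 Schr\"odinger \cite{Sch} asked for the most likely evolution of Brownian particles whose distribution is observed at two given instants. The answer is a reciprocal process in the sense of Bernstein \cite{Ber} and Jamison \cite{Jam}. Its density is the product of solutions of two adjoint heat equations, which made it the basis of a Euclidean analogue of quantum mechanics (Zambrini \cite{Zam}). Its role in optimal transport is surveyed by L\'eonard \cite{Leo}.

Cruzeiro, Oliveira and Zambrini \cite{COZ} proposed to replace the two instants by stopping times, one for an increasing filtration and one for a decreasing filtration. They are led to two control and stopping problems, with a potential $V$, boundary costs $S,S^*$ and value functions $U,U^*$. Their main result, \cite[Theorem 5.1]{COZ}, concerns Lipschitz data with $V$ bounded below. It states that $U$ and $U^*$ are the unique viscosity solutions of two Hamilton-Jacobi-Bellman (HJB) inequalities within a class defined by uniform integrability, and it identifies the optimal drifts and times. The costs are given in advance and the two problems are solved separately. Thus the question that Schr\"odinger asked, about a single process with prescribed laws at both ends, is not addressed there.

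Uniqueness for related obstacle problems with unbounded data was proved by Bayraktar and Yao \cite{BY} and by Asri, Hamad\`ene and Oufdil \cite{AHO}, under growth restrictions on the data and on the solutions. Stochastic transport with one free end time was studied by Dweik, Ghoussoub, Kim and Palmer \cite{DGKP}. They obtain optimal dual potentials for bounded drifts and for Lagrangians of growth $|b|^p$, $1<p<2$, and hitting times under a monotonicity condition in time. Selim et al.\ \cite{SGPT} derive necessary conditions for problems of this type, assuming a regular optimal boundary. Schr\"odinger problems for killed diffusions, where the reference process carries a given killing mechanism, are solved by Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG} and by Acciaio and \c{C}etin \cite{AC}.

We strengthen the theorem of \cite{COZ} in two ways, for $V$ continuous, bounded below and of at most quadratic growth. First, the boundary costs may be any continuous functions, and uniqueness holds among all continuous solutions. Second, we show that the two problems are the halves of one Schr\"odinger problem with free times $\tau^*\le0\le\tau$, and we find exactly which laws with finite second moments can be prescribed at these times. With fixed times the laws must have densities. With free times the necessary and sufficient condition is that
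$$
\Lambda(\nu)=\int\log^+(G\nu)\,d\nu
$$
be finite for both laws, $G$ being the Brownian resolvent kernel. Laws on hypersurfaces become admissible, and so do Dirac masses on the line. In dimension $n\le3$ the minimal action equals $\Lambda(\mu)+\Lambda(\nu)$, up to a logarithmic error and a multiple of the second moments. To our knowledge, neither this criterion nor the two-sided problem has been treated before.

Several ideas are borrowed. The logarithmic transformation is classical (Fleming and Soner \cite{FS}, F\"ollmer \cite{Fol}). That positivity can replace a growth condition is due to Widder \cite{Wid}; see Aronson and Besala \cite{AB} for linear equations with unbounded coefficients. Koml\'os' theorem is a known route to dual optimizers, cf.\ Beiglb\"ock, Nutz and Touzi \cite{BNT}. Barriers and their minimal variance property come from Root \cite{Root} and Rost \cite{Rost}. The exchange of paths and the averaging argument of Section 6 are adapted from Beiglb\"ock, Cox and Huesmann \cite{BCH}.

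Section 2 sets up the control problems, allowing discontinuous costs. Section 3 contains the uniqueness theorem. In Section 4 we formulate Schr\"odinger's problem with two free times and prove the criterion. Section 5 recovers the two adjoint problems from the boundary laws. The optimal times and the Bernstein property are the subject of Section 6, and Section 7 gives examples.

\section{Stochastic optimal control problems}

We write $\ell=T/2$, $I=[-\ell,\ell]$ and $H=-\frac12\Delta+V$, and $p(s,\cdot)$ is the centered Gaussian density on $\R^n$ with covariance $s\,\mathrm{Id}$. The constant $\hbar$ of \cite{COZ} is set equal to $1$, which amounts to dividing space by $\sqrt\hbar$ and all costs by $\hbar$. The next assumption is in force throughout.

\begin{assumption}\label{AV}
The potential $V:\R^n\to\R$ is continuous, and $-K\le V(x)\le K(1+|x|^2)$ for some $K\ge0$.
\end{assumption}

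\begin{defi}
A forward strategy issued at $t\in I$ consists of a filtration $\{\cP_s\}_{s\ge t}$ satisfying the usual conditions, a $\cP_s$-Brownian motion $W$ with $W_t=0$, a square integrable $\cP_t$-measurable variable $Z_t$, a stopping time $\tau\in[t,\ell]$, and a progressively measurable drift $b$, vanishing after $\tau$, with $E\int_t^\tau|b_s|^2ds<\infty$. Its trajectory and running cost are
$$
Z_s=Z_t+\int_t^sb_u\,du+W_s\quad(s\ge t),\qquad c=\int_t^\tau\Big(\frac12|b_s|^2+V(Z_s)\Big)ds .
$$
We call $(Z,b^*,\tau^*)$ a backward strategy issued at $t$ if $(Z_{-s},-b^*_{-s},-\tau^*)$ is a forward strategy issued at $-t$. Its running cost is denoted by $c^*$.
\end{defi}

The drifts are not confined to a compact set; this is the class that gives the quadratic Hamiltonian of \cite{COZ}. Running costs are integrable. For Borel functions $S,S^*:\R^n\to(-\infty,\infty]$, the value functions are
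\begin{equation}\label{U}
U(t,x)=\inf E[c+S(Z_\tau)],\qquad U^*(t,x)=\inf E[c^*+S^*(Z_{\tau^*})],
\end{equation}
over forward (resp., backward) strategies with $Z_t=x$. An expectation is $+\infty$ when the positive part is not integrable. The two problems are exchanged by $t\to-t$, so we give the proofs for the forward one.

We use two standard operations (cf.\ Stroock and Varadhan \cite[Theorems 1.2.10 and 6.1.2]{SV}). \emph{Conditioning}: given $\cP_\theta$, for a stopping time $\theta\le\tau$, the remainder of a strategy has almost surely the law of a strategy issued from $(\theta,Z_\theta)$. \emph{Concatenation}: a strategy may be continued from a stopping time by a measurable family of strategies, if the total energy is finite and the horizon is respected.

Put $g=e^{-S}$. Along a path $\omega$ issued at $t$, put $e_s=\exp(-\int_t^sV(\omega_u)du)$. With $B$ a Brownian motion such that $B_t=x$, define
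\begin{equation}\label{eta}
\eta(t,x)=\sup_{t\le\sigma\le\ell}E_{t,x}[e_\sigma g(B_\sigma)],
\end{equation}
the supremum being over stopping times, and define $\eta^*$ symmetrically. Enlarging the filtration, with $B$ remaining a Brownian motion, does not change \eqref{eta}. Indeed $P(\sigma\le s\,|\,B)$ is adapted to the filtration of $B$, and its quantiles are stopping times of $B$. The variable $\Xi=\exp(-\int_t^\ell V^+(B_u)du)$ satisfies $\Xi\le\min(1,e_\sigma)$, and Jensen's inequality gives
\begin{equation}\label{kernel}
E_{t,x}[\,\Xi\,|\,B_s=y]\ge e^{-C(1+|x|^2+|y|^2)},\qquad t<s\le\ell .
\end{equation}

Let $\WW_\rho$ be Wiener measure with initial law $\rho$. For a strategy with $Z_t\sim\rho$, put $L=\exp(-\int_t^\tau b\cdot dW-\frac12\int_t^\tau|b|^2ds)>0$. Switch off the drift when $\int|b|^2ds$ reaches $k$, apply Girsanov's theorem, and let $k\to\infty$. This gives, for path functionals $F\ge0$,
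\begin{equation}\label{gir}
E[L\,F(Z)]\le \WW_\rho(F),\qquad\text{and}\qquad E[L\,e_\tau g(Z_\tau)]\le\eta(t,x)\ \text{ if }Z_t=x .
\end{equation}
In particular, the law of $Z$ is absolutely continuous with respect to $\WW_\rho$.

In the other direction we use F\"ollmer's theorem \cite{Fol}. Let $Y\WW_\rho$ be a probability with initial law $\rho$ and finite relative entropy, where $Y$ depends only on the path up to a stopping time $\sigma\le\ell$. Under this probability the canonical process is a Brownian motion with a drift $b$ that vanishes after $\sigma$, and
\begin{equation}\label{fol}
\frac12E\int_t^\sigma|b_s|^2ds=E[\log Y].
\end{equation}

\begin{lemma}\label{log}
For every Borel cost $S$, one has $U=-\log\eta$.
\end{lemma}

\begin{proof}
If $E[S^+(Z_\tau)]<\infty$, Jensen's inequality and \eqref{gir} give
$$-E[c+S(Z_\tau)]=E\log(Le_\tau g(Z_\tau))\le\log\eta(t,x).$$
Conversely, let $\sigma$ be a stopping time of $B$ and $Y_k=\min(e_\sigma g(B_\sigma),k)$. If $y_k=E_{t,x}Y_k>0$, apply \eqref{fol} to $Y_k/y_k$. The resulting strategy has $E[S^+(Z_\sigma)]<\infty$, because $y\log^-y$ is bounded, and its total cost is at most $-\log y_k$. Let $k\to\infty$ and optimize over $\sigma$.
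\end{proof}

The costs produced by Schr\"odinger's problem need not be continuous, and we use the following class.

\begin{defi}
A Borel cost $S\not\equiv+\infty$ is regular if, whenever $S(x)<a$, Brownian motion started at $x$ almost surely visits $\{S<a\}$ at arbitrarily small positive times.
\end{defi}

Continuous costs are regular. By the Kellogg--Cartan theorem (see Doob \cite{Doob}), the points of a Borel set that are not regular for it form a Borel polar set. Applying this to $\{S<a\}$ for rational $a$, we see that a Borel cost which is finite on a non-polar set becomes regular once it is set equal to $+\infty$ on a suitable polar set.

\begin{lemma}\label{exc}
Let $S$ be regular. On $\{t<\ell\}$ the function $\eta$ is positive and lower semicontinuous, and
\begin{equation}\label{super}
\eta(t,x)\ge E_{t,x}[e_s\,\eta(s,B_s)],\qquad t\le s<\ell .
\end{equation}
If $\eta(t,x)<\infty$, then $\eta$ and its weak gradient $\nabla\eta$ are locally integrable on $(t,\ell)\times\R^n$, and $\partial_s\eta-H\eta\le0$ there in the sense of distributions.
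\end{lemma}

\begin{proof}
In \eqref{eta} it is enough to use times with $\sigma\ge s$ for some deterministic $s>t$. Indeed, by Blumenthal's law, either $\sigma>t$ a.s.\ or $\sigma=t$ a.s. In the first case use $\sigma\vee s$, $s\downarrow t$, and Fatou's lemma. In the second, for $0<a<g(x)$, regularity and the optional section theorem give a stopping time in $(t,t+\epsilon]$ at which $g(B)>a$ with probability at least $1-\epsilon$. This brings us back to the first case.

A time $\sigma\ge s$ is a function of three independent objects: $y=B_s$, the standardized bridge $\beta$ of $B$ over $[t,s]$, and the increments after $s$. The same function defines a stopping rule from any point $(t',x')$ with $t'<s$. Its payoff is
$$
\int p(s-t',y-x')\,E\big[e^{-\int_{t'}^sV(B_u)du}\,F(\beta,y)\big]dy,
$$
where $B$ is rebuilt from $(t',x',\beta,y)$ and $F\ge0$ does not depend on $(t',x')$. By Fatou's lemma this payoff is lower semicontinuous, and hence so is $\eta$. By Lindel\"of's theorem, $\eta(s,\cdot)$ is the supremum of countably many such payoffs. Waiting until $s$, using the best of the first $k$ rules, and letting $k\to\infty$ proves \eqref{super}. Positivity follows, since $\eta(s,\cdot)\ge g$ is positive on a nonempty open set.

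Local integrability of $\eta$ follows from \eqref{super} and \eqref{kernel}. For a test function $\phi\ge0$, \eqref{super} and the symmetry of the Feynman--Kac semigroup give
$$\iint\eta\,\phi\ge\iint\chi\,\eta(s,\cdot)\,e^{-hH}\phi(s-h,\cdot),$$
where $\chi\in[0,1]$ is a cutoff equal to $1$ near the support of $\phi$. Subtracting, dividing by $h$ and letting $h\to0$ yields $\iint\eta(-\partial_s\phi-H\phi)\le0$. Thus $(\partial_s+\frac12\Delta)\eta$ is a Radon measure. Locally $\eta$ is the sum of the heat potential of a finite signed measure and a smooth function. Since $\nabla p$ is locally integrable in space-time, so is $\nabla\eta$.
\end{proof}

Hence $\nabla U=-\nabla\eta/\eta$ is defined almost everywhere. This is enough, since $Z_s$ has a density for $s>t$.

\begin{prop}\label{stab}
Let $S$ be regular, $t<\ell$ and $U(t,x)>-\infty$. Every forward strategy issued from $(t,x)$ with finite total cost satisfies
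$$
E[c+S(Z_\tau)]-U(t,x)\ge\frac12E\int_t^\tau|b_s+\nabla U(s,Z_s)|^2ds+E\big[S(Z_\tau)-U(\tau,Z_\tau)\big].
$$
Both terms on the right are nonnegative, so they vanish for an optimal strategy.
\end{prop}

\begin{proof}
Let $\chi$ be a smooth probability density with compact support in $(1,2)\times\R^n$, and put
$$\eta_\epsilon(s,y)=\iint\eta(s+\epsilon^2u,y+\epsilon z)\chi(u,z)\,du\,dz,\qquad U_\epsilon=-\log\eta_\epsilon .$$
Fix a large $k$ and the cylinder $\Pi=[t,\ell-1/k]\times\{|y|\le k\}$. By Lemma \ref{exc}, the functions $U_\epsilon$ are uniformly bounded above on $\Pi$ for small $\epsilon$, and $\limsup U_\epsilon\le U$. Along a sequence, $\nabla U_\epsilon\to\nabla U$ almost everywhere.

We also have $U_\epsilon(t,x)\to U(t,x)$. To see this, let
$$f_\epsilon(u,z)=\eta(t+\epsilon^2u,x+\epsilon z)\,E_{t,x}[e_{t+\epsilon^2u}\,|\,B_{t+\epsilon^2u}=x+\epsilon z].$$
The second factor tends to $1$ locally uniformly, so $\liminf f_\epsilon\ge\eta(t,x)$. By \eqref{super}, the mean of $f_\epsilon$ under $p(u,z)\,du\,dz$ on $(1,2)\times\R^n$ is at most $\eta(t,x)$. Hence $f_\epsilon\to\eta(t,x)$ in $L^1$ of this measure, which gives the claim.

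As $V$ is continuous, mollifying the inequality of Lemma \ref{exc} gives
$$\partial_sU_\epsilon+\tfrac12\Delta U_\epsilon\ge\tfrac12|\nabla U_\epsilon|^2-V-o(1)\quad\text{uniformly on }\Pi .$$
Let $\theta$ be the minimum of $\tau$ and the exit time from $\Pi$. Apply It\^o's formula to $U_\epsilon(s,Z_s)$ up to $\theta$, and use Fatou's lemma on both sides. We get
$$
E\Big[\int_t^\theta\Big(\frac12|b|^2+V\Big)ds+U(\theta,Z_\theta)\Big]\ge U(t,x)+\frac12E\int_t^\theta|b+\nabla U|^2ds .
$$
By conditioning at $\theta$, the total cost exceeds the left side by at least $E[S(Z_\tau)-U(\tau,Z_\tau);\theta=\tau]$. Let $k\to\infty$, and recall that $U\le S$ and $U(\ell,\cdot)=S$.
\end{proof}

\section{Viscosity solutions and a uniqueness result}

In this section $S$ and $S^*$ are real-valued and continuous. The adjoint free-boundary problems, on $(-\ell,\ell)\times\R^n$, are
\begin{align}
\max\Big\{-\partial_tv+\tfrac12|\nabla v|^2-\tfrac12\Delta v-V,\ v-S\Big\}&=0,& v(\ell,\cdot)&=S,\label{HJB}\\
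\max\Big\{\partial_tv^*+\tfrac12|\nabla v^*|^2-\tfrac12\Delta v^*-V,\ v^*-S^*\Big\}&=0,& v^*(-\ell,\cdot)&=S^*.\label{HJBs}
\end{align}
A \emph{solution} is a viscosity solution that is continuous on $(-\ell,\ell]\times\R^n$ (resp., $[-\ell,\ell)\times\R^n$). Nothing is assumed at infinity. The next lemma takes the place of uniform integrability. In it, $\theta_R$ is the first time at which $|B_s-x|=R$.

\begin{lemma}\label{tail}
Let $t_1<t_0<\ell$, and let $u\ge0$ be a Borel function such that $E_{t_1,0}[e_su(s,B_s)]$ is bounded for $s\in[t_0,\ell)$. There is $\delta>0$ such that
$$
\lim_{k\to\infty}\int_k^{k+1}E_{t,x}\big[e_{\theta_R}u(\theta_R,B_{\theta_R});\ \theta_R<(t+\delta)\wedge\ell\big]\,dR=0,
$$
uniformly for $t\in[t_0,\ell)$ and $x$ in any bounded set.
\end{lemma}

\begin{proof}
By \eqref{kernel}, there are $a,C$ with $\int e^{-a|y|^2}u(s,y)dy\le C$ for all $s\in[t_0,\ell)$.

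For $R\ge1$, the density of $\theta_R-t$ at $s$ is at most $Ce^{-a'R^2/s}$, where $a'>0$ depends only on $n$. Indeed, the probability of leaving the unit ball within time $s$, starting from $y$, solves the heat equation in $\R\times\{|y|<1\}$ when it is extended by $0$ for $s\le0$. It is at most $Ce^{-a'/s}$ on $(-\infty,s]\times\{|y|\le\frac12\}$. The interior estimate for the time derivative and scaling give the bound.

The point $B_{\theta_R}$ is uniform on the sphere and independent of $\theta_R$. In polar coordinates, the integral in the statement is therefore at most $C\exp(-a'k^2/\delta+a(k+1+|x|)^2)$. It suffices to take $\delta<a'/a$.
\end{proof}

\begin{teo}\label{T1}
Under Assumption \ref{AV}, let $S$ and $S^*$ be continuous. Then:
\begin{itemize}
\item[1)] Problem \eqref{HJB} has a solution if and only if $U>-\infty$ on $(-\ell,\ell]\times\R^n$. In that case $U$ is its only solution.
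\item[2)] If $S^-(x)=o(|x|^2)$ at infinity, then $U$ is finite and continuous on $I\times\R^n$. From every point there is an optimal strategy with
$$\hat\tau=\inf\{s\ge t:U(s,Z_s)=S(Z_s)\},\qquad \hat b_s=-\nabla U(s,Z_s)\quad(s<\hat\tau).$$
Every optimal strategy has this feedback drift until it stops, and it stops in $\{U=S\}$.
\item[3)] The symmetric statements hold for \eqref{HJBs} and $U^*$, with
$$\hat\tau^*=\sup\{s\le t:U^*(s,Z_s)=S^*(Z_s)\},\qquad\hat b^*_s=\nabla U^*(s,Z_s).$$
\end{itemize}
\end{teo}

\begin{proof}
We use the equivalence between continuous viscosity and distributional sub- or supersolutions of the linear equation $-\partial_tu+Hu=0$ (Ishii \cite{Ish}).

\medskip\noindent
\textbf{(i) Uniqueness.} Let $v$ solve \eqref{HJB} and put $u=e^{-v}$. Test functions touch $v$ from above on a dense set, so $u\ge g$. Moreover $u$ is a supersolution of the linear equation, and a solution in the open set $\{u>g\}$. Let
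$$X_s=e_su(s,B_s),\qquad\sigma=\inf\{s\ge t:u(s,B_s)=g(B_s)\}\le\ell .$$
Mollification and It\^o's formula show that $X$ is a nonnegative local supermartingale, hence a supermartingale, and that $X_{s\wedge\sigma\wedge\theta_R}$ is a bounded martingale. The first fact gives $u\ge\eta$. It also shows that Lemma \ref{tail} applies to $u$, for any $-\ell<t_1<t_0<\ell$. For $t\ge t_0$ and $t'=(t+\delta)\wedge\ell$, the second gives
$$
u(t,x)\le E_{t,x}[X_{\sigma\wedge t'}]+E_{t,x}[X_{\theta_R};\theta_R<t'] .
$$
Averaging over $R\in[k,k+1]$ and letting $k\to\infty$ removes the last term. Since $\delta$ does not depend on $(t,x)$, finitely many applications of the Markov property yield
\begin{equation}\label{opt}
u(t,x)\le E_{t,x}[e_\sigma g(B_\sigma)]\le\eta(t,x).
\end{equation}
So $u=\eta$, and $v=U$ by Lemma \ref{log}. In particular $U$ is finite.

\medskip\noindent
\textbf{(ii) Existence for bounded $g$.} For a standard Brownian motion $W$, the random function $(x,s)\mapsto e^{-\int_0^sV(x+W_u)du}g(x+W_s)$ is bounded and continuous on $\R^n\times[0,T]$. We obtain $\eta(t,x)$ by evaluating it at $\sigma\wedge(\ell-t)$ and maximizing the expectation. By dominated convergence, $\eta$ is continuous. It is a supersolution by Lemma \ref{exc}, and $\eta\ge g$. For a stopping time $\theta\le\ell$, conditioning gives
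\begin{equation}\label{dpp}
\eta(t,x)\le\sup_\sigma E_{t,x}\big[e_\sigma g(B_\sigma)\one_{\sigma<\theta}+e_\theta\eta(\theta,B_\theta)\one_{\sigma\ge\theta}\big],
\end{equation}
whether or not $g$ is bounded. Suppose that $\eta(t,x)>g(x)$, that $\phi$ touches $\eta$ strictly from above at $(t,x)$, and that $-\partial_t\phi+H\phi>0$ there. Let $\theta$ be the exit time from a small cylinder in which this inequality persists. For some $a>0$ we have $g\le\phi-a$ in the cylinder and $\eta\le\phi-a$ at the exit points. Then \eqref{dpp} and It\^o's formula give $\eta(t,x)<\phi(t,x)$, a contradiction. Thus $\eta$ is a subsolution in $\{\eta>g\}$, and $U$ solves \eqref{HJB}.

\medskip\noindent
\textbf{(iii) Existence in general.} Assume that $\eta$ is finite. Let $\eta_m$ correspond to $g\wedge m$, so that $\eta_m\uparrow\eta$. By stability of viscosity solutions, it suffices to prove that the convergence is uniform near each point $(\bar t,\bar x)$ with $\bar t>-\ell$. By \eqref{super}, Lemma \ref{tail} applies to $\eta$ with $-\ell<t_1<t_0<\bar t$. Fix $t'\in(\bar t,(\bar t+\delta)\wedge\ell)$, or $t'=\ell$ if $\bar t=\ell$.

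Let $(t,x)$ be near $(\bar t,\bar x)$, let $R\in[k,k+1]$, and take $m$ so large that $g\le m$ on $O=\{|y-\bar x|\le k+2\}$. Using \eqref{dpp} with $\theta=\theta_R\wedge t'$ and the supermartingale $e_s\eta_m(s,B_s)$, we find
$$
(\eta-\eta_m)(t,x)\le E_{t,x}[e_{\theta_R}\eta(\theta_R,B_{\theta_R});\theta_R<t']+E_{t,x}[e_{t'}(\eta-\eta_m)(t',B_{t'});B_{t'}\in O].
$$
The average of the first term over $R$ is uniformly small when $k$ is large. The second term vanishes if $t'=\ell$. Otherwise it is at most $C\int_O(\eta-\eta_m)(t',y)dy$, which tends to $0$ as $m\to\infty$, since $\eta(t',\cdot)$ is locally integrable. This proves 1).

\medskip\noindent
\textbf{(iv) Optimal strategies.} If $S^-=o(|x|^2)$, then $\sup_sg(B_s)$ is square integrable over any bounded time interval. So 1) applies with any larger horizon, and $U$ is finite and continuous on $I\times\R^n$. By \eqref{opt}, the time $\hat\tau$ is optimal in \eqref{eta}. Applying \eqref{fol} to $Y=e_{\hat\tau}g(B_{\hat\tau})/\eta(t,x)$ gives a strategy of total cost $U(t,x)$. Proposition \ref{stab} gives the remaining claims.
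\end{proof}

The data of \cite{COZ} satisfy the hypotheses of 2). The exponent $2$ in Assumption \ref{AV} cannot be increased. For $\alpha>2$, take $V=|x|^\alpha-\lambda$, with $\lambda$ chosen so that the ground state $\phi_0>0$ satisfies $H\phi_0=0$. By Murata \cite{Mur}, the equation $\partial_tw=Hw$ has a nonzero solution $w\ge0$ with $w(\ell,\cdot)=0$. For $S=-\log\phi_0$, both $S$ and $-\log(\phi_0+w)$ then solve \eqref{HJB}.

\section{Schr\"odinger's problem with two free times}

We now prescribe laws instead of costs.

\begin{defi}
A two-sided strategy is a forward and a backward strategy issued at time $0$ from the same variable $Z_0$, and conditionally independent given $Z_0$. If $Z_0$ has a density $\rho$, its action is
$$
\cA=\int\rho\log\rho\,dx+E\int_{\tau^*}^0\Big(\frac12|b^*_s|^2+V(Z_s)\Big)ds+E\int_0^\tau\Big(\frac12|b_s|^2+V(Z_s)\Big)ds ,
$$
and otherwise $\cA=+\infty$. We denote by $\cA(\mu,\nu)$ the infimum of $\cA$ under the constraints $Z_{\tau^*}\sim\mu$ and $Z_\tau\sim\nu$.
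\end{defi}

The density $\rho$ is not prescribed. Let $\WW$ be the reversible Wiener measure, whose one-time marginals are Lebesgue measure. If $\tau^*=-\ell$, $\tau=\ell$, and each drift is adapted to its own half of the path, then $\cA$ is the entropy of the law of $Z$ relative to $e^{-\int_IV}\WW$. Freezing the times thus gives back the classical problem, whose solution is Markovian \cite{Leo}.

Let $G(x)=\int_0^\infty e^{-s}p(s,x)ds$. Near the origin $G$ is comparable to $|x|^{2-n}$ if $n\ge3$ and to $\log(1/|x|)$ if $n=2$; it is bounded if $n=1$. We write $G\nu=G*\nu$ and $\Lambda(\nu)=\int\log^+(G\nu)\,d\nu$. In this section, constants $C$ depend only on $n,T,K$ unless they carry a subscript.

\begin{teo}\label{T2}
Under Assumption \ref{AV}, let $\mu,\nu$ be probability measures with $m_2=1+\int|y|^2d(\mu+\nu)<\infty$, and put $\Sigma=\Lambda(\mu)+\Lambda(\nu)$. Then $\cA(\mu,\nu)$ is finite if and only if $\Sigma<\infty$, and in that case the infimum is attained. Moreover,
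\begin{equation}\label{bounds}
\max\{\Lambda(\mu),\Lambda(\nu)\}-Cm_2\ \le\ \cA(\mu,\nu)\ \le\ \Sigma+8\log(1+\Sigma)+Cm_2 .
\end{equation}
If $n\le3$, the maximum on the left can be replaced by $\Sigma$.
\end{teo}

The proof needs three lemmas. For regular costs $S\in L^1(\nu)$ and $S^*\in L^1(\mu)$, put
$$
N=\int\eta(0,x)\eta^*(0,x)\,dx\in(0,\infty],\qquad D(S,S^*)=-\log N-\int S\,d\nu-\int S^*d\mu .
$$
We write $\Ent(\cdot|\cdot)$ for relative entropy.

\begin{lemma}\label{weak}
Suppose that $N<\infty$, and consider a two-sided strategy with finite action and end laws $\mu,\nu$. Let $J(x)=E[c+S(Z_\tau)\,|\,Z_0=x]$, and define $J^*$ likewise. With $\eta,\eta^*,U,U^*$ evaluated at time $0$,
\begin{equation}\label{gap}
\cA-D(S,S^*)=\Ent\Big(\rho\,\Big|\,\frac{\eta\eta^*}N\Big)+\int(J-U)\rho\,dx+\int(J^*-U^*)\rho\,dx ,
\end{equation}
and the three terms on the right are nonnegative.
\end{lemma}

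\begin{proof}
The functions $\eta,\eta^*$ are positive and their product is integrable, so they are finite almost everywhere. By Lemma \ref{log},
$$\log\rho+J+J^*+\log N=\log\frac{N\rho}{\eta\eta^*}+(J-U)+(J^*-U^*).$$
By conditioning, $J\ge U$ and $J^*\ge U^*$. It remains to integrate against $\rho$.
\end{proof}

We describe a forward strategy issued at $0$ by the law $Q$ of $(Z_0,W,A,\tau)$, where $A_s=\int_0^sb_udu$. Let $\mathcal Q$ be the set of laws on $\R^n\times C(\R_+;\R^n)^2\times[0,\ell]$ under which $W_0=A_0=0$, $A=A_{\cdot\wedge\tau}$ and, for every $s$,
\begin{equation}\label{NA}
W_{s+\cdot}-W_s\ \text{ is a Brownian motion independent of }\ (Z_0,W_{\cdot\wedge s},A_{\cdot\wedge s},\tau\wedge s).
\end{equation}
These conditions are linear in $Q$ and pass to weak limits. The elements of $\mathcal Q$ with $E[|Z_0|^2+\int|\dot A|^2ds]<\infty$ are exactly the laws of strategies: use the usual augmentation of the filtration in \eqref{NA}. A two-sided strategy is described by a pair $(Q,Q^*)\in\mathcal Q^2$ with the same law of $Z_0$.

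Let $\mathcal K$ be the class of costs $|y|^2+\psi(y)$, with $\psi$ bounded and continuous.

\begin{lemma}\label{dual}
One has $\cA(\mu,\nu)=\sup_{S,S^*\in\mathcal K}D(S,S^*)$. If this value is finite, the optimal pairs $(Q,Q^*)$ form a nonempty compact convex set.
\end{lemma}

\begin{proof}
Put $\Phi=\cA+E|Z_\tau|^2+E|Z_{\tau^*}|^2$ and $\bar W=\sup_{s\le\ell}|W_s|$. We have
$$|Z_0|^2\le3\Big(|Z_\tau|^2+\bar W^2+\ell\int|\dot A|^2ds\Big).$$
So, for small $\epsilon$, the lower semicontinuous function $\Gamma=c+|Z_\tau|^2+\bar W^2-\epsilon|Z_0|^2$ satisfies $\Gamma\ge\frac14\int|\dot A|^2ds+\frac12|Z_\tau|^2-K\ell$. If $\gamma_\epsilon$ is the Gaussian law proportional to $e^{-\epsilon|x|^2}$, then
$$
\Phi=\Ent(\rho|\gamma_\epsilon)+E[\Gamma]+E[c^*+|Z_{\tau^*}|^2]+\text{const}.
$$
This formula defines a convex lower semicontinuous function on all pairs in $\mathcal Q^2$ with a common initial law, finite only on strategies. Its sublevel sets are compact: the entropy gives tightness of $Z_0$, and the energy gives tightness of $A$. The end laws are continuous affine functions of the pair. Hence the minimum of $\Phi$ for given end laws is attained when finite, on a compact convex set, and it is a proper convex function of these laws with weakly compact sublevel sets. The Fenchel--Moreau theorem, for the duality between finite measures and bounded continuous functions, gives
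$$
\cA(\mu,\nu)=\sup_{S,S^*\in\mathcal K}\Big\{\inf\big(\cA+E[S(Z_\tau)+S^*(Z_{\tau^*})]\big)-\int S\,d\nu-\int S^*d\mu\Big\},
$$
where the infimum is over all two-sided strategies.

We claim that this infimum is $-\log N$. For $S\in\mathcal K$,
$$g(x)\le\eta(0,x)\le C_S\big(e^{-|x|^2/4}+P(\bar W\ge|x|/2)\big).$$
So $N<\infty$, the density $\rho=\eta\eta^*/N$ has Gaussian tails, and $|U(0,x)|\le C_S(1+|x|^2)$. Lemma \ref{weak}, applied to each strategy with its own end laws, shows that the infimum is at least $-\log N$. Now apply \eqref{fol} to $Y=e_{\hat\tau}g(B_{\hat\tau})/\eta(0,B_0)$ under $\WW_\rho$. This is allowed by \eqref{opt} and the bound $\log Y\le C_S(1+|B_0|^2)$. We obtain a forward strategy with initial density $\rho$ and total cost $\int U(0,\cdot)\rho\,dx$. Together with its backward analogue, it achieves $-\log N$.
\end{proof}

The next estimate is where $\Lambda$ enters. Its first step is the classical second moment method for hitting probabilities.

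\begin{lemma}\label{key}
If $\Lambda(\nu)<\infty$, there is a Borel function $h\ge0$ with
$$2\int h\,d\nu\le\Lambda(\nu)+4\log(1+\Lambda(\nu))+Cm_2$$
such that, for every continuous cost $S$,
\begin{equation}\label{low}
\eta(0,x)\ge\Big(\int e^{-S/2-h}\,d\nu\Big)^2,\qquad|x|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The measure $\nu$ is carried by the disjoint sets
$$\Delta_{j,k}=\{y:\ j-1\le|y|<j,\ \ k-1\le\log^+G\nu(y)<k\},\qquad j,k\ge1.$$
Let $a>0$, and let $F\subset\Delta_{j,k}\cap\{g>a\}$ be compact with $\nu(F)>0$. Let $\phi$ be a mollification of $\nu|_F$ supported in $\{g>a\}\cap\{|y|<j\}$. Since $G$ has the positive Fourier transform $(1+|\xi|^2/2)^{-1}$, mollification decreases the energy:
$$\int\phi\,G\phi\,dy\le\int_FG\nu\,d\nu\le e^k\nu(F).$$
Put $X=\int_{\ell/2}^\ell\phi(B_s)ds$. The Markov property, the bound $\int_0^\ell p(s,\cdot)ds\le e^\ell G$ and \eqref{kernel} give
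$$
E_{0,x}[X^2]\le Ce^k\nu(F),\qquad E_{0,x}[\Xi X]\ge e^{-Cj^2}\nu(F).
$$
Stop at the first visit to the support of $\phi$, or at $\ell$ if there is none. By the Cauchy--Schwarz inequality and $\Xi\le1$,
$$
\eta(0,x)\ge aE_{0,x}[\Xi;X>0]\ge a\,\frac{E_{0,x}[\Xi X]^2}{E_{0,x}[X^2]}\ge a\,e^{-C'j^2-k}\nu(F),
$$
with $C'=C'(n,T,K)\ge0$. By inner regularity, $\nu(\Delta_{j,k}\cap\{g>a\})\le M/a$, where $M=\eta(0,x)e^{C'j^2+k}$. Therefore
$$
\int_{\Delta_{j,k}}\sqrt g\,d\nu\le\int_0^\infty\min(1,M/z^2)\,dz=2\sqrt M .
$$
Define $h$ on $\Delta_{j,k}$ by $e^h=8j^2k^2e^{(C'j^2+k)/2}$, and let $h=0$ elsewhere. Summing over $j,k$ gives \eqref{low}, since $(\pi^2/6)^2<4$. Finally $2h\le k+4\log k+Cj^2$, with $k\le1+\log^+G\nu$ and $j\le1+|y|$. Jensen's inequality gives the bound on $\int h\,d\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\textbf{(i) Upper bound.} Assume that $\Sigma<\infty$, and let $h,h^*$ be given by Lemma \ref{key} for $\nu,\mu$. If $\omega_n$ is the volume of the unit ball, then for $S,S^*\in\mathcal K$,
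\begin{equation}\label{Nlow}
N\ge\omega_n\Big(\int e^{-S/2-h}d\nu\Big)^2\Big(\int e^{-S^*/2-h^*}d\mu\Big)^2 .
\end{equation}
By Jensen's inequality, $D(S,S^*)\le2\int h\,d\nu+2\int h^*d\mu-\log\omega_n$. Lemma \ref{dual} gives the upper bound and the existence of a minimizer.

\medskip\noindent
\textbf{(ii) Lower bound.} Let $\gamma$ be the standard Gaussian law, $M\ge1$ and $g=\min(G\nu+G\gamma,M)$. This function is $1$-excessive: $e^{-s}g(B_s)$ is a right-continuous supermartingale from every starting point. So $S=-\log g$ is regular, and $\eta(0,\cdot)\le e^{(K+1)\ell}g$. Moreover,
$$\log M\ge\log g(y)\ge\log^+(G\nu(y)\wedge M)-C(1+|y|^2),\qquad\int g\,dx\le2 .$$
With $S^*=0$ we have $\eta^*(0,\cdot)\le e^{K\ell}$, so $N\le C$. Lemma \ref{weak} gives
$$\cA(\mu,\nu)\ge\int\log^+(G\nu\wedge M)\,d\nu-Cm_2 .$$
Let $M\to\infty$, and then exchange the roles of $\mu$ and $\nu$. If $n\le3$, then $G\in L^2$ and $\|g\|_{L^2}\le2\|G\|_{L^2}$. In that case we may take $S^*=-\log\min(G\mu+G\gamma,M)$ and still have $N\le C$. This gives the lower bound with $\Sigma$.
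\end{proof}

\section{Recovering the adjoint control problems}

We now show that the minimizers of Section 4 solve both problems \eqref{U}, and that their density at time $0$ has Born's product form.

\begin{teo}\label{T3}
Under Assumption \ref{AV}, let $\mu,\nu$ have finite second moments and $\Lambda(\mu)+\Lambda(\nu)<\infty$. There are regular costs $S\in L^1(\nu)$ and $S^*\in L^1(\mu)$ with $N=1$ and $D(S,S^*)=\cA(\mu,\nu)$. For any such costs, a two-sided strategy with finite action and end laws $\mu,\nu$ is optimal if and only if:
\begin{itemize}
\item[1)] $Z_0$ has the density $\rho=\eta(0,\cdot)\,\eta^*(0,\cdot)$;
\item[2)] for almost every $x$, given $Z_0=x$, its two halves are optimal for $U(0,x)$ and $U^*(0,x)$.
\end{itemize}
In particular, every optimal strategy satisfies, almost surely and for almost every $s$,
\begin{align*}
b_s&=-\nabla U(s,Z_s)\ \text{ on }(0,\tau),& U(\tau,Z_\tau)&=S(Z_\tau),\\
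b^*_s&=\nabla U^*(s,Z_s)\ \text{ on }(\tau^*,0),& U^*(\tau^*,Z_{\tau^*})&=S^*(Z_{\tau^*}).
\end{align*}
\end{teo}

\begin{proof}
The functional $D$ is unchanged when constants are added to $S$ or $S^*$. It is concave, by H\"older's inequality applied first in \eqref{eta} and then in $N$. Take a maximizing sequence $(S_k,S_k^*)$ in $\mathcal K^2$. Normalize it so that $f_k=e^{-S_k/2-h}$ has $\nu$-integral $1$, and likewise for $S_k^*$.

Since $S_k^-\le2h+2\log^+f_k$, the negative parts $S_k^-$ are uniformly integrable for $\nu$. The same holds for $(S_k^*)^-$ and $\mu$. By \eqref{Nlow}, $N_k\ge\omega_n$, so $\int S_kd\nu+\int S_k^*d\mu$ is bounded above. Both sequences are therefore bounded in $L^1$.

By Koml\'os' theorem \cite{Kom}, a bounded sequence in $L^1$ has a subsequence all of whose subsequences converge almost everywhere, in Ces\`aro's sense, to one integrable function. Apply it twice and replace the pairs by the Ces\`aro means. They still form a maximizing sequence with uniformly integrable negative parts, and they converge $\nu$-a.e.\ and $\mu$-a.e., respectively.

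Put $S=\lim S_k$ where the limit exists and is finite, and $S=+\infty$ elsewhere. A strategy with finite action exists, so \eqref{gir} shows that $\nu$ does not charge polar sets. We may thus make $S$ regular by raising it to $+\infty$ on a $\nu$-null set. Define $S^*$ in the same way. Then $e^{-S}\le\liminf e^{-S_k}$ at \emph{every} point. Fatou's lemma, applied to each stopping time in \eqref{eta}, gives $\eta\le\liminf\eta_k$, and similarly for $\eta^*$. Hence $N\le\liminf N_k$. Uniform integrability of the negative parts gives $\int S\,d\nu\le\liminf\int S_kd\nu$, and similarly for $S^*$.

It follows that $D(S,S^*)\ge\cA(\mu,\nu)$. In particular $N<\infty$, and equality holds by Lemma \ref{weak}. Adding a constant to $S$ makes $N=1$. A strategy is now optimal exactly when the three terms in \eqref{gap} vanish, which is 1) and 2). The last assertion is Proposition \ref{stab}.
\end{proof}

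Identity \eqref{gap} also applies when the costs are given, as in \cite{COZ}. Start the two optimal strategies of Theorem \ref{T1} from the density $\eta\eta^*/N$ at time $0$. If $N$, the action and $E[|S(Z_\tau)|+|S^*(Z_{\tau^*})|+|Z_0|^2]$ are finite, the resulting process solves Schr\"odinger's problem for its own end laws.

\section{Characterization of the optimal times}

All optimal strategies share the density $\rho$ and the feedback drifts, but their stopping times may differ (see Section 7). A second minimization selects one of them.

\begin{teo}\label{T4}
Under the hypotheses of Theorem \ref{T3}, the quantity $E[\tau^2+(\tau^*)^2]$ attains its minimum among optimal strategies, and all minimizers give the same law to $(Z,\tau^*,\tau)$. For this law there are Borel functions $r,r^*:\R^n\to[0,\ell]$ such that:
\begin{itemize}
\item[1)] almost surely, $\tau=\inf\{t:t\ge r(Z_t)\}$ and $\tau^*=\sup\{t:t\le-r^*(Z_t)\}$;
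\item[2)] with $\tau,\tau^*$ these functions of the path, the law of $Z$ is
$$\exp\Big(-S^*(Z_{\tau^*})-\int_{\tau^*}^\tau V(Z_t)\,dt-S(Z_\tau)\Big)\,\WW ;$$
\item[3)] $Z$ is a Bernstein process in $\mathcal D=\{(t,x):-r^*(x)<t<r(x)\}$, in the following sense. Let $s<u$ and $P(\tau^*<s,\,u<\tau)>0$. Given this event and the path outside $(s,u)$, the path on $[s,u]$ has the law of the Brownian bridge from $Z_s$ to $Z_u$, weighted by
$$e^{-\int_s^uV(Z_t)dt}\,\one\{(t,Z_t)\in\mathcal D\text{ for }s<t<u\}$$
and normalized. This law depends on the outside path only through $Z_s$ and $Z_u$.
\end{itemize}
\end{teo}

A minimizer exists by Lemma \ref{dual}. Fix one, with forward half $Q$, and a rational $q\in(0,\ell)$. Let $\nu_q=P(Z_\tau\in\cdot\,,\,\tau<q)$. Let $\Theta$ be the set of joint laws of $(Z_0,W,A,\tau)\sim Q$ and a time $\theta\in[q,\ell]$ for which \eqref{NA} still holds when $\theta\wedge s$ is added to the list. Thus $\theta$ is a stopping time in an enlarged filtration. The set $\Theta$ is nonempty, convex and weakly compact. To each of its elements we attach the measure
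$$\kappa(f)=E[(\tau-\theta)^+f(Z_\theta)],$$
which depends on it affinely and continuously.

\begin{lemma}\label{swap}
Each such $\kappa$ is singular with respect to $\nu_q$.
\end{lemma}

\begin{proof}
The measure $\kappa$ is equivalent to $\kappa'=P(Z_\theta\in\cdot\,,\,\theta<\tau)$. Suppose that $\xi=\kappa'\wedge\nu_q\ne0$. Add an independent uniform variable $\upsilon$ to $\cP_0$, and consider the disjoint events
$$
\Gamma_1=\Big\{\theta<\tau,\ \upsilon<\frac{d\xi}{d\kappa'}(Z_\theta)\Big\}\in\cP_\theta,\qquad
\Gamma_2=\Big\{\tau<q,\ \upsilon<\frac{d\xi}{d\nu_q}(Z_\tau)\Big\}\in\cP_\tau .
$$
Both $Z_\theta$ on $\Gamma_1$ and $Z_\tau$ on $\Gamma_2$ have distribution $\xi$. Let $Q_y$ be the conditional law of the remainder after $\theta$, shifted to time $0$, given $\Gamma_1$ and $Z_\theta=y$. For $\xi$-almost every $y$, it is a strategy from $y$ whose duration $\zeta$ lies in $(0,\ell-q]$.

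Modify the strategy as follows. On $\Gamma_1$, stop at $\theta$. On $\Gamma_2$, continue after $\tau$ with a fresh sample of $Q_{Z_\tau}$, which ends before $\ell$. The initial and final laws are unchanged. So is the expected running cost, since the Lagrangian does not depend on time. With the same backward half, the new strategy is therefore optimal. But $E[\tau^2]$ has changed by
$$
E[2\tau\zeta+\zeta^2;\Gamma_2]-E[2\theta\zeta+\zeta^2;\Gamma_1].
$$
This is negative, because $\zeta>0$ has the same distribution on the two events, while $\tau<q$ on $\Gamma_2$ and $\theta\ge q$. We have contradicted minimality.
\end{proof}

The measures $\kappa$ form an uncountable family. A minimax argument, as in Rainwater's lemma \cite{Rai}, gives one set that separates $\nu_q$ from all of them.

\begin{lemma}\label{sep}
There is a Borel set $M_q$ with $\nu_q(\R^n\setminus M_q)=0$ such that, almost surely, $Z_s\notin M_q$ for all $s\in[q,\tau)$.
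\end{lemma}

\begin{proof}
By Lemma \ref{swap}, for each $\kappa$ the infimum of $\kappa(f)+\nu_q(1-f)$ over continuous $f:\R^n\to[0,1]$ is $0$. This expression is affine and continuous in each variable, and $\Theta$ is compact and convex. By Sion's minimax theorem \cite{Sion}, there are functions $f_j$ with $\kappa(f_j)+\nu_q(1-f_j)\le2^{-j}$ for all $\kappa$. The set $M_q=\{f_j\to1\}$ then carries $\nu_q$ and is null for every $\kappa$.

Suppose that, with positive probability, $Z_s\in M_q$ for some $s\in[q,\tau)$. The optional section theorem gives a stopping time $\theta\in[q,\ell]$ with $P(\theta<\tau,\,Z_\theta\in M_q)>0$. The corresponding $\kappa$ charges $M_q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\textbf{(i) The barriers.} Put $r(x)=\ell\wedge\inf\{q:x\in M_q\}$, with $q$ rational in $(0,\ell)$. Almost surely, $Z_\tau\in M_q$ for all such $q>\tau$, so $\tau\ge r(Z_\tau)$. By Lemma \ref{sep}, $s\le r(Z_s)$ for all $s<\tau$. For a path $\omega$ and $\epsilon\ge0$, let
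$$\sigma_\epsilon(\omega)=\inf\{s\ge0:s\ge r(\omega_s)+\epsilon\}.$$
These are stopping times by the d\'ebut theorem. We have shown that $\sigma_0(Z)\le\tau\le\sigma_\epsilon(Z)$ for $\epsilon>0$.

Now $\sigma_\epsilon(\omega)=\epsilon+\sigma_0(\omega_{\epsilon+\cdot})$ and $\sigma_0\le\ell$. Since $\rho$ is a density, the Markov property gives
$$
0\le\WW_\rho(\sigma_\epsilon-\sigma_0)\le\epsilon+\ell\,\|p(\epsilon,\cdot)*\rho-\rho\|_{L^1}\longrightarrow0 .
$$
So $\sigma_\epsilon\downarrow\sigma_0$ almost surely under $\WW_\rho$, and hence under the law of $Z$. Thus $\tau=\sigma_0(Z)$. The backward half is treated in the same way.

\medskip\noindent
\textbf{(ii) The law.} Let $Y(\omega)=e_{\sigma_0}g(\omega_{\sigma_0})/\eta(0,\omega_0)$. By \eqref{gir} and \eqref{eta}, $E[LY(Z)]\le\WW_\rho(Y)\le1$. On the other hand,
$$\log(LY(Z))=-\int_0^\tau b\cdot dW-c-S(Z_\tau)+U(0,Z_0)$$
has mean zero, by 2) of Theorem \ref{T3}. Strict concavity of the logarithm forces $LY(Z)=1$ almost surely. By \eqref{gir} again, $E[F(Z)]\le\WW_\rho(YF)$ for all $F\ge0$. Comparing total masses, the forward half has law $Y\WW_\rho$. We multiply by the backward analogue, using conditional independence. The denominators cancel against $\rho=\eta\eta^*$, and 2) follows.

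\medskip\noindent
\textbf{(iii) Uniqueness.} The average of two minimizing pairs $(Q,Q^*)$ is a minimizing pair, so it satisfies 1) for some $r,r^*$. These almost sure identities then hold for each of the two pairs. By (ii), they give the same law to $(Z,\tau^*,\tau)$.

\medskip\noindent
\textbf{(iv) The Bernstein property.} The event $\{\tau^*<s,\,u<\tau\}$ is the intersection of $\{(t,Z_t)\in\mathcal D\text{ for }s<t<u\}$ with an event determined by the path outside $(s,u)$. On it, $\tau$ and $\tau^*$ are also determined by that outside path. The indicator of the event times the density in 2) is thus the weight in 3) times a function of the outside path. Under $\WW$, the path on $[s,u]$ given the outside path is a Brownian bridge, and 3) follows.
\end{proof}

We claim no regularity of $r,r^*$ beyond measurability. By Theorem \ref{T3}, the process ends in the contact sets $\{U=S\}$ and $\{U^*=S^*\}$. We do not claim that, for prescribed laws, it stops on first reaching them.

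\section{Examples}

\subsection{Singular boundary laws}

On the line $G$ is bounded, so every pair of laws with finite second moments is admissible. For $n\ge2$, $G\nu$ is bounded whenever $\nu$ gives mass at most $Ca^d$ to every ball of radius $a$, for some $d>n-2$. This covers normalized surface measure on a compact smooth hypersurface. With fixed times, \eqref{gir} shows that a singular end law has infinite action.

It is not enough that $\nu$ vanish on polar sets. Let $n\ge3$, and let $\nu$ be rotation invariant and carried by $\{0<|y|\le1\}$. Put $m(a)=\nu(|y|\le a)$. Newton's theorem gives
$$C^{-1}m(|y|)\,|y|^{2-n}\le G\nu(y)\le C|y|^{2-n},\qquad0<|y|\le1,$$
and $-\int\log m(|y|)\,d\nu\le1$. So $\nu$ is admissible exactly when $\int\log(1/|y|)\,d\nu<\infty$. This condition can fail even when $\nu$ has a density.

For $n\ge5$, the maximum in \eqref{bounds} cannot be replaced by the sum. If $\mu=\nu$ is uniform on a ball of small radius $\epsilon$ about the origin, then $\Sigma=2(n-2)\log(1/\epsilon)+O(1)$. The strategy with $\tau=\tau^*=0$ has the smaller action $n\log(1/\epsilon)+O(1)$.

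\subsection{Two Dirac masses}

Let $n=1$, $V=0$ and $\mu=\nu=\delta_0$. Raising the costs to $+\infty$ away from the origin can only increase $D$. So, up to constants, we may take $S=S^*$ equal to $0$ at the origin and to $+\infty$ elsewhere. Then
$$
\eta(t,x)=\eta^*(-t,x)=\operatorname{erfc}\Big(\frac{|x|}{\sqrt{T-2t}}\Big),\qquad
\cA(\delta_0,\delta_0)=-\log\Big(2(2-\sqrt2)\sqrt{T/\pi}\Big).
$$
Stopping at the first zero does not increase the action. In Theorem \ref{T4}, $\tau^*$ and $\tau$ are therefore the zeros of $Z$ nearest to time $0$ on either side. The process is the excursion of reversible Brownian motion that straddles time $0$, conditioned to be contained in $I$.

\subsection{The need for a second minimization}

Let $V=\frac12(|x|^2-n)$ and $\phi_0=\pi^{-n/4}e^{-|x|^2/2}$, so that $H\phi_0=0$. Take $\mu=\nu=\phi_0^2\,dx$ and $S=S^*=-\log\phi_0$. Then $\eta=\eta^*=\phi_0$. The stationary Ornstein--Uhlenbeck process, with $b=-Z$ and $b^*=Z$, stopped at any deterministic times $\tau^*\le0\le\tau$ in $I$, has action $\int\phi_0^2\log\phi_0^2\,dx=D(S,S^*)$. All these strategies are optimal, so the action alone does not determine the times.

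\begin{thebibliography}{99}\small

\bibitem{AC} B. Acciaio and U. \c{C}etin. Schr\"odinger's problem with constraints. arXiv:2605.05904, 2026.

\bibitem{AB} D. G. Aronson and P. Besala. Uniqueness of positive solutions of parabolic equations with unbounded coefficients. \emph{Colloq. Math.}, 18:125--135, 1967.

\bibitem{AHO} B. Asri, S. Hamad\`ene and K. Oufdil. On the stochastic control-stopping problem. arXiv:2005.06789, 2020.

\bibitem{BY} E. Bayraktar and S. Yao. Quadratic reflected BSDEs with unbounded obstacles. \emph{Stochastic Process. Appl.}, 122:1155--1203, 2012.

\bibitem{BCH} M. Beiglb\"ock, A. M. G. Cox and M. Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.}, 208:327--400, 2017.

\bibitem{BNT} M. Beiglb\"ock, M. Nutz and N. Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.}, 45:3038--3074, 2017.

\bibitem{Ber} S. Bernstein. Sur les liaisons entre les grandeurs al\'eatoires. \emph{Verh. Internat. Math.-Kongr. Z\"urich}, 1:288--309, 1932.

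\bibitem{COZ} A. B. Cruzeiro, C. Oliveira and J.-C. Zambrini. Time-symmetric optimal stochastic control problems in space-time domains. \emph{Optimization}, 71(11), 2022. Numbering as in arXiv:2007.02110.

\bibitem{Doob} J. L. Doob. \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer, 1984.

\bibitem{DGKP} S. Dweik, N. Ghoussoub, Y.-H. Kim and A. Z. Palmer. Stochastic optimal transport with free end time. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021. arXiv:1909.04814.

\bibitem{EMG} A. Eldesoukey, O. Movilla Miangolarra and T. T. Georgiou. An excursion onto Schr\"odinger's bridges: stochastic flows with spatio-temporal marginals. arXiv:2404.07402, 2024.

\bibitem{FS} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2nd edition, 2006.

\bibitem{Fol} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 69, 156--163. Springer, 1985.

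\bibitem{Ish} H. Ishii. On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. \emph{Funkcial. Ekvac.}, 38:101--120, 1995.

\bibitem{Jam} B. Jamison. Reciprocal processes. \emph{Z. Wahrsch. Verw. Gebiete}, 30:65--86, 1974.

\bibitem{Kom} J. Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.}, 18:217--229, 1967.

\bibitem{Leo} C. L\'eonard. A survey of the Schr\"odinger problem and some of its connections with optimal transport. \emph{Discrete Contin. Dyn. Syst.}, 34:1533--1574, 2014.

\bibitem{Mur} M. Murata. Non-uniqueness of the positive Cauchy problem for parabolic equations. \emph{J. Differential Equations}, 123:343--387, 1995.

\bibitem{Rai} J. Rainwater. A note on the preceding paper. \emph{Duke Math. J.}, 36:799--800, 1969.

\bibitem{Root} D. H. Root. The existence of certain stopping times on Brownian motion. \emph{Ann. Math. Statist.}, 40:715--718, 1969.

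\bibitem{Rost} H. Rost. Skorokhod stopping times of minimal variance. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Math. 511, 194--208. Springer, 1976.

\bibitem{Sch} E. Schr\"odinger. Sur la th\'eorie relativiste de l'\'electron et l'interpr\'etation de la m\'ecanique quantique. \emph{Ann. Inst. H. Poincar\'e}, 2:269--310, 1932.

\bibitem{SGPT} A. Selim, S. Ganguly, A. Pakniyat and P. Tsiotras. Nonlinear stochastic optimal control and optimal stopping using the Fokker--Planck transformation. arXiv:2604.12153, 2026.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{Wid} D. V. Widder. Positive temperatures on an infinite rod. \emph{Trans. Amer. Math. Soc.}, 55:85--95, 1944.

\bibitem{Zam} J.-C. Zambrini. Variational processes and stochastic versions of mechanics. \emph{J. Math. Phys.}, 27:2307--2330, 1986.

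\end{thebibliography}
\end{document}
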